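\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\cube}{\{-1,1\}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\title{Lower bounds over Boolean inputs for deep ReLU networks\\
with many weight cones and with unbounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee and Basu proved a size lower bound of about
$(2^{m^{1/8}}/mW)^{1/(d-1)}$ for depth $d$ ReLU circuits on $2m$ bits whose
bottom weight vectors are integral, bounded by $W$, and all order the hypercube
in the same way. We determine the power of this restriction and prove lower
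bounds under much weaker ones. There are two main results.
\begin{itemize}
\item Using random restrictions, we prove exponential average-case lower bounds
against the Andreev function for deep circuits with \emph{arbitrary real
weights in every layer}. If the first two layers have widths at most
$n^{3/2-\delta}$ and $n^{1-\delta}$, the size is at least
$2^{\Omega(n^\delta/(d\log n))}/n$. Any number of bottom gates of the restricted
kind may be added.
\item Under the original restriction, with $W$ up to about $2^m/m^2$, we show
that no circuit of \emph{any} size or depth computes their hard function. With
$\Omega(m/\log(mW))$ different orders, the advantage on Inner Product is still
exponentially small. With $\rho$ arbitrary real directions in the bottom layer,
the least size for Inner Product is $2^{\Theta(m/(\rho d))}$, for $d\ge3$ and
$\rho d\ll m/\log m$.
\end{itemize}
We also remove the weight bound altogether for LTF circuits of every depth and
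for LTF-of-ReLU circuits.
\end{abstract}

\section{Introduction}

A basic question about neural networks is how many gates they need to classify
Boolean inputs according to an explicit rule. For linear threshold (LTF) gates
this question has a long history. Exponential bounds hold at depth two when one
of the two layers has small weights \cite{Nisan,FKL}. Without weight
restrictions, Kane and Williams \cite{KW} proved an average-case bound of
$n^{3/2}/\mathrm{polylog}(n)$ at depth two. Chen, Tal and Wang \cite{CTW}
recently reached $n^{2.5-\delta}$ for a function in $\mathsf{E}^{\mathsf{NP}}$.

Our subject is the Rectified Linear Unit, the gate
\[
z\longmapsto \ReLU(\langle a,z\rangle+c)=\max\{0,\langle a,z\rangle+c\}.
\]
We call $\langle a,z\rangle+c$ the \emph{argument} of the gate, and say that the
gate is \emph{on} when its argument is nonnegative. An LTF gate outputs $1$ when
it is on and $-1$ otherwise.

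Mukherjee and Basu \cite{MB} proved two theorems about ReLU circuits ending in
an LTF gate. The first is an average-case bound of
$\Omega((\epsilon^2n)^{1-\delta})$ at depth two, with free weights. The second
concerns depth $d$. If the bottom weight vectors are integral, bounded by $W$,
and lie in one cone of linear functions that order the hypercube alike, then a
function of Chattopadhyay and Mande \cite{CM} on $2m$ bits needs size
\begin{equation}\label{eq:MB}
\Omega\Big((d-1)\big(2^{m^{1/8}}/(mW)\big)^{1/(d-1)}\Big).
\end{equation}
We know of no later improvement of \eqref{eq:MB}.

Later work has gone in other directions. Exact sums of ReLU gates, with no
threshold on top, are treated in \cite{Williams,HMRSS,Tomar}; the last of these
derives exponential bounds from a theorem in an OpenAI preprint. Krishnan and
Mossel \cite{KM} study depth lower bounds on binary inputs, and relate the case
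of Boolean outputs to open problems about threshold circuits. For ReLU circuits
of unrestricted depth, Vardi, Reichman, Pitassi and Shamir \cite{VRPS} obtained
linear and nearly linear bounds. Li, Reichman, Williams and Wu \cite{LRWW}
carried the exponent $3/2$ to depth-three sigmoid networks with polynomial
weights.

A circuit of \emph{depth} $d\ge2$ will have $d-1$ nonempty layers of ReLU gates,
of widths $w_1,\dots,w_{d-1}$, followed by one LTF gate. The bottom layer reads
the inputs, and any later gate may read the gates of all earlier layers. The
circuit is \emph{strictly layered} if wires join consecutive layers only. Its
\emph{size} $s$ is its number of gates. Circuits of depth two are called
LTF-of-ReLU circuits. A circuit has \emph{advantage} $\epsilon\in(0,\frac12]$ on
$f$ if it agrees with $f$ on at least a $\frac12+\epsilon$ fraction of the
inputs. Logarithms are to base two.

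\section{Statement and discussion of results}

\paragraph{A weaker restriction on the bottom layer.}
Write the input as $(x,y)$ with $x\in\cube^m$. A bottom gate has argument
$\langle a,x\rangle+\langle b,y\rangle+c$, and we call $a$ its
\emph{$x$-weight}. We never restrict $b$ or $c$.

\begin{definition}[Type of a circuit]\label{def:type}
A set $F\subseteq\R^m$ is \emph{ordered} if $\cube^m$ has an enumeration along
which $\langle a,x\rangle$ is nondecreasing for every $a\in F$. Let $K,\rho\ge0$
and $W\ge1$ be integers. A circuit has \emph{type $(K,W,\rho)$} if the
$x$-weights of its bottom gates lie in a real vector space
\[
\mathrm{span}(F_1\cup\dots\cup F_K)+U,
\]
where each $F_i\subseteq\{-W,\dots,W\}^m$ is ordered and $U$ is any subspace of
dimension at most $\rho$.

It has \emph{type $(K,W,\rho;w,r)$} if this holds for all but at most $w$ bottom
gates, called \emph{free}, and the matrix of weights on the wires leaving the
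free gates has rank at most $r$.
\end{definition}

The ordered sets are the subsets of the cones $P_{m,\sigma}$ of \cite{MB}. If
the full weight vectors $(a,b)$ lie in one such cone, fixing $y$ shows that the
vectors $a$ do too. So every circuit covered by \eqref{eq:MB} has type
$(1,W,0)$.

\paragraph{Deep circuits against the Andreev function.}
Our first theorem treats both circuit classes of \cite{MB}, and their
combination, in one inequality.

\begin{definition}[Andreev's function \cite{Andreev}]
Let $m=2^k\ge4$. Let $x\in\cube^m$ be a table indexed by $\cube^k$, and let $y$
be a $k\times\lfloor m/k\rfloor$ matrix of signs. Then $A_n(x,y)$ is the entry
of $x$ indexed by the $k$ row products of $y$. Here $n=m+k\lfloor m/k\rfloor$.
\end{definition}

\begin{theorem}\label{thm:andreev}
There is an absolute constant $c>0$ such that every circuit of depth $d$, size
$s$ and type $(K,W,\rho;w,r)$ with advantage $\epsilon$ on $A_n$ satisfies
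\[
K\log(nW)+d\,\log(ns)\Big(\rho+r\log n+\frac{w\log n}{\epsilon\sqrt n}\Big)
\ \ge\ c\,\epsilon^2n .
\]
\end{theorem}

Every strictly layered circuit has type $(0,1,0;w_1,w_2)$, whatever its weights.
So for constant $\epsilon$,
\[
w_1\le n^{3/2-\delta}\quad\text{and}\quad w_2\le n^{1-\delta}
\qquad\text{imply}\qquad s\ge 2^{\Omega(n^\delta/(d\log n))}/n .
\]
The later layers may have any width, and the first layer is wide enough to copy
the whole input. The same bound holds after adding any number of bottom gates
with integer $x$-weights bounded by $W$, drawn from $o(n/\log(nW))$ cones and
wired to the later layers in any way.

At depth two we have $r=1$, and for $\epsilon\ge n^{-1/2}\log^2n$ and large $n$
we get $s=\Omega(\epsilon^3n^{3/2}/\log^2n)$. This special case exceeds the
first bound of \cite{MB}, but its exponent is the one that \cite{KW} proved for
LTF gates. The new feature is the extension to large depth.

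\paragraph{Sharp bounds for restricted bottom layers.}
Without free gates we can be much more precise. Let $y\in\cube^m$, and let
$\IP(x,y)=(-1)^{|\{i:\,x_i=y_i=-1\}|}$ be the Inner Product function. The
Chattopadhyay--Mande function $g$ in \eqref{eq:MB} can be described as follows.
Split $x$ and $y$ into corresponding blocks of equal length, at least two. Let
$i$ be the last block on which they agree, with $i=0$ if there is none. Then
$g(x,y)=(-1)^i$. The particular block length of \cite{CM} will not matter.

\begin{theorem}\label{thm:deep}
Put $T=(m^2W+1)^K$.
\begin{enumerate}[(a)]
\item If $T<2^m$, no circuit of type $(K,W,0)$ computes $g$, whatever its size
and depth.
\item Every circuit of type $(K,W,0)$ has advantage at most
$\frac12\sqrt{T/2^m}$ on $\IP$.
\item If $1\le\rho\le m$, every circuit of depth $d$ and type $(K,W,\rho)$ with
advantage $\epsilon$ on $\IP$ has size
\[
s\ \ge\ (d-1)\Big(\frac{\epsilon^2\rho}{185\,m}\Big)^{2}
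\Big(\frac{\epsilon^3\,2^{m}}{4T}\Big)^{\frac1{\rho(d-1)}} .
\]
\end{enumerate}
\end{theorem}

Part (a) replaces \eqref{eq:MB} by an impossibility statement for the same
function and the same circuits. It also extends the range of $W$ from about
$2^{m^{1/8}}$ to about $2^m/m^2$. Thus size and depth do not really trade off in
that model. They do once $\rho\ge1$, when every function becomes computable. For
$K=\rho=1$, part (c) has the shape of \eqref{eq:MB} with $m$ in place of
$m^{1/8}$. It holds on average, and it is superpolynomial up to depth
$o(m/\log m)$ when $W\le2^{m/2}$ and $\epsilon$ is constant.

The constructions in Appendix~\ref{app:upper} show that these parameters are
close to optimal.

\begin{prop}\label{prop:upper}
\begin{enumerate}[(a)]
\item If $K\lfloor\log 2W\rfloor\ge m$, every Boolean function of $(x,y)$ has a
circuit of depth three and type $(K,W,0)$.
\item For $d\ge3$ and $1\le\rho\le m$, $\IP$ has a strictly layered circuit of
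depth $d$, type $(0,1,\rho)$ and size
$O\big(d(\rho\,2^{m/(\rho(d-2))}+m)\big)$.
\item Any circuit on $2m$ bits can be simulated, with one more layer and $2m$
more gates, by a circuit whose $x$-weights form one ordered set of real vectors.
\end{enumerate}
\end{prop}

For superpolynomial $W$, computability of $g$ therefore begins at
$K\log W=(1+o(1))m$. For $d\ge3$ and $\rho d$ below a small multiple of
$m/\log m$, the least size of a circuit of type $(0,1,\rho)$ for $\IP$ is
$2^{\Theta(m/(\rho d))}$. This is so both for exact computation and for any
constant advantage.

\paragraph{Removing the bound on the weights.}
By Proposition~\ref{prop:upper}(c), the cone condition without a bound $W$ costs
a ReLU circuit at most one layer. So dropping $W$ at depth three or more would
require lower bounds for unrestricted circuits. In the two remaining cases
covered by \cite{MB}, we can drop $W$ and allow many cones as well.

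\begin{theorem}\label{thm:noW}
Suppose that the $x$-weights of the bottom gates lie in a union of $K\ge1$
ordered sets of arbitrary real vectors.
\begin{enumerate}[(a)]
\item If the bottom layer consists of $w_1$ LTF gates, and some function of
their outputs has advantage $\epsilon$ on $\IP$, then
$w_1\ge\frac{\epsilon^2}{68m}\big((\epsilon^32^{m-2})^{1/K}-1\big)$.
\item If the circuit is an LTF-of-ReLU circuit computing $\IP$, then
$s\ge\frac18\big(2^{m-2}/(m+1)^2\big)^{1/K}$.
\end{enumerate}
\end{theorem}

Part (a) gives $2^m/\mathrm{poly}(m)$ for one cone and constant $\epsilon$, with
no loss as the depth grows. We do not obtain a superpolynomial bound for wholly
unrestricted LTF-of-ReLU circuits, nor a superlinear one for wholly unrestricted
circuits of depth three.

\paragraph{Methods and credit.}
The proofs are elementary. They count the different rows $C(x,\cdot)$ that a
circuit can show on a small set of values of $y$. The starting observation is
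that a whole cone of weights contributes to this count only once, however many
gates use it. Counting on/off patterns layer by layer, and the digit extraction
in Appendix~\ref{app:upper}, come from the study of VC dimension
\cite{BMM,BHLM}. The combination of restriction and counting is that of
\cite{Andreev,KW}. The removal of a ReLU gate that has become affine is from
\cite{MB}, and the merging of many simplified gates into a few parameters also
appears in \cite{LRWW}. Lemma~\ref{lem:rows} is in the spirit of the connection
between VC dimension and one-way communication \cite{KNR}.

Besides textbook inequalities, we use the following two results.

\begin{theorem}[Lemma 1.1 of \cite{KW}]\label{thm:KW}
Partition the $N$ inputs of an LTF into $k$ parts of equal size. Leave one
uniformly random input free in each part, and fix the others uniformly at
random. The restricted function is nonconstant with probability $O(k/\sqrt N)$.
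\end{theorem}

\begin{theorem}[Forster \cite{Forster}]\label{thm:forster}
Let $S$ be an $a\times b$ matrix with entries $\pm1$ and spectral norm $\|S\|$.
Every real matrix with nonzero entries and sign pattern $S$ has rank at least
$\sqrt{ab}/\|S\|$.
\end{theorem}

\section{Lower bounds for deep ReLU circuits against the Andreev function
(Proof of Theorem~\ref{thm:andreev})}

We fix all but $k$ bits of $y$. The Andreev function then becomes a uniformly
random function of these $k$ bits as $x$ varies. The circuit, on the other hand,
usually depends on $x$ only through a short discrete label and a few real
numbers, so it can produce only a few functions. Two lemmas make this precise.

\begin{lemma}\label{lem:classes}
Let $F_1,\dots,F_K\subseteq\{-W,\dots,W\}^m$ be ordered. Then $\cube^m$ can be
partitioned into at most $T=(m^2W+1)^K$ \emph{classes} so that
$\langle a,x\rangle$ is constant on each class, for every
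$a\in\mathrm{span}(F_1\cup\dots\cup F_K)$.
\end{lemma}

\begin{proof}
Fix $i$, and choose from $F_i$ a basis $a_1,\dots,a_\ell$ of its span, so
$\ell\le m$. Each $\langle a_j,x\rangle$ is an integer of fixed parity in
$[-mW,mW]$. It is nondecreasing along the enumeration belonging to $F_i$, so it
changes at most $mW$ times along that enumeration. Hence the tuple
$(\langle a_j,x\rangle)_{j\le\ell}$ changes at most $m^2W$ times, and takes at
most $m^2W+1$ values. Put two points in the same class if their tuples agree for
every $i$.
\end{proof}

Write $\Phi(v,p)=\sum_{i=0}^p\binom vi$. Recall that $\Phi(v,p)\le(v+1)^p$, and
that $\Phi(v,p)\le(ev/p)^p$ for $v\ge p\ge1$.

\begin{lemma}\label{lem:patterns}
Consider $d$ layers of ReLU and LTF gates, with $v_j$ gates in layer $j$.
Suppose that each argument is a fixed affine function of a parameter
$\theta\in\R^p$ and of the outputs of earlier layers. As $\theta$ varies, the
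gates show at most $\prod_{j=1}^d\Phi(v_j,p)$ on/off patterns.
\end{lemma}

\begin{proof}
First, $v$ affine functions on $\R^p$ show at most $\Phi(v,p)$ patterns of
nonnegative and negative values. Indeed, choose one point for each pattern and
add a small positive constant to all the functions. The chosen points then lie
in distinct open regions of an arrangement of at most $v$ hyperplanes, and there
are at most $\Phi(v,p)$ such regions.

Now fix the pattern of layers $1,\dots,j-1$. On the set of parameters producing
it, each of these gates outputs either a constant or its own argument. So on
this set the arguments in layer $j$ agree with fixed affine functions of
$\theta$. The pattern therefore has at most $\Phi(v_j,p)$ extensions to
layer~$j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:andreev}]
Let $C$ be the circuit. Let $\pi$ be a random restriction that leaves one
uniformly chosen entry free in each row of $y$, and fixes the other entries of
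$y$ uniformly. Denote the free entries by $z\in\cube^k$. If $x$, $\pi$ and $z$
are independent, with $x$ and $z$ uniform, the resulting input is uniform.

Call a free gate \emph{live} for $(x,\pi)$ if it is on for some $z$ and off for
another. For fixed $x$, its being on is an LTF of the
$k\lfloor m/k\rfloor\ge m/2$ entries of $y$. By Theorem~\ref{thm:KW} it is live
with probability at most $c_1k/\sqrt m$, for an absolute constant $c_1$. Put
\[
t=\Big\lfloor\frac{2c_1kw}{\epsilon\sqrt m}\Big\rfloor,
\qquad p=\rho+t+r(k+1).
\]
Call $(x,\pi)$ \emph{bad} if more than $t$ gates are live. By Markov's
inequality this has probability at most $\epsilon/2$.

\begin{claim}\label{cl:count}
Fix $\pi$. As $x$ ranges over the tables for which $(x,\pi)$ is not bad, at most
$N=T(ms+1)^{2pd}$ different functions $z\mapsto C(x,\pi,z)$ occur.
\end{claim}

\begin{proof}
Fix the class of $x$ from Lemma~\ref{lem:classes}, and fix the set of live
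gates. There are at most $T(w+1)^t$ choices. We describe the remaining
dependence on $x$ by three groups of real parameters.

The first group consists of the inner products of $x$ with a basis of $U$. There
are at most $\rho$ of them. For a bottom gate that is not free, write its
$x$-weight as $a'+a''$ with $a'\in\mathrm{span}(\bigcup_i F_i)$ and $a''\in U$.
Then $\langle a',x\rangle$ is fixed by the class, and $\langle a'',x\rangle$ is
a fixed linear function of these parameters.

The second group consists of the number $\langle a,x\rangle$ for each live gate.
There are at most $t$ of them.

The third group accounts for the free gates that are not live. Each of these is
always on or always off, so its output is an affine function of $z$ on
$\cube^k$. Factor the matrix of weights leaving the free gates as $PQ$, where
$Q$ has $r$ rows; this factorization depends only on the circuit. Let $h(z)$ be
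the vector of outputs of the free gates, with the entries of the live gates
replaced by zero. The later layers see the non-live free gates only through
$PQh(z)$. The map $z\mapsto Qh(z)$ is affine, and we take its $r(k+1)$
coefficients as parameters. In particular we need not record which of these
gates are on.

Now make one copy of the circuit for each of the $m$ values of $z$. In each
copy, delete the non-live free gates and supply their contribution from the
third group of parameters. Every argument is then a fixed affine function of at
most $p$ parameters and of earlier outputs. The copies together have at most
$ms$ gates in each layer. By Lemma~\ref{lem:patterns} their $m$ outputs take at
most $(ms+1)^{pd}$ joint values. Finally $(w+1)^t\le(ms+1)^{pd}$, as we may
assume $w\le s$.
\end{proof}

Let $\mathcal F_\pi$ be the family of functions in Claim~\ref{cl:count}, or a
single constant function if that family is empty. Put
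\[
M(x,\pi)=\max_{f\in\mathcal F_\pi}\E_z\big[f(z)A_n(x,\pi,z)\big].
\]
For fixed $\pi$, the map from $z$ to the vector of row products is a bijection.
Hence the $m$ values $A_n(x,\pi,z)$ are independent uniform signs when $x$ is
uniform. For $\lambda>0$, Jensen's inequality gives
\[
e^{\lambda\E_xM}\le\E_xe^{\lambda M}\le N\cosh(\lambda/m)^m
\le Ne^{\lambda^2/(2m)} .
\]
Optimizing $\lambda$ yields $\E_xM\le\sqrt{2\ln N/m}$.

If $(x,\pi)$ is not bad then $\E_z[CA_n]\le M$, and in every case
$\E_z[CA_n]\le M+2$. Therefore
\[
2\epsilon\le\E[CA_n]\le\sqrt{2\ln N/m}+\epsilon .
\]
So $\ln N\ge\epsilon^2m/2$, that is,
\[
K\ln(m^2W+1)+2d\big(\rho+t+r(k+1)\big)\ln(ms+1)\ \ge\ \epsilon^2m/2 .
\]
Substituting the value of $t$ and using $m\le n\le2m$ proves the theorem.
\end{proof}

\section{Counting the rows of circuits with a restricted bottom layer
(Proofs of Theorems~\ref{thm:deep} and~\ref{thm:noW})}

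For a circuit $C$ write $f_x(y)=C(x,y)$, and write $\chi_x(y)=\IP(x,y)$. The
functions $\chi_x$ form an orthonormal basis for the inner product
$\langle f,f'\rangle=\E_y[f(y)f'(y)]$. So $\sum_x\langle f,\chi_x\rangle^2=1$
for every $\pm1$-valued $f$.

\begin{proof}[Proof of Theorem~\ref{thm:deep}(a) and (b)]
In a circuit of type $(K,W,0)$, two points $x,x'$ in the same class of
Lemma~\ref{lem:classes} give the same bottom layer outputs for every $y$. Thus
$f_x=f_{x'}$, and there are at most $T$ different rows.

For (a) we check that all $2^m$ rows of $g$ differ. Suppose that $x$ and $x'$
differ in block $i$. Let $y$ agree with $x$ in block $i$ and, if $i>1$, with
$x'$ in block $i-1$. In every other block let $y$ differ from both, which is
possible since a block has at least four values. Then $g(x,y)=(-1)^i$ and
$g(x',y)=(-1)^{i-1}$.

For (b), let $X$ be a class with common row $f$. By Cauchy--Schwarz,
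$\sum_{x\in X}\langle f,\chi_x\rangle\le\sqrt{|X|}$. Summing over the classes
gives $2\epsilon\cdot2^m\le\sum_X\sqrt{|X|}\le\sqrt{T2^m}$.
\end{proof}

When $\rho\ge1$ all rows may differ, so we look at a few columns only.

\begin{lemma}\label{lem:rows}
Let $C:\cube^m\times\cube^m\to\cube$ have advantage $\epsilon$ on $\IP$, and put
$q=\lceil67m/\epsilon^2\rceil\le68m/\epsilon^2$. There are $y_1,\dots,y_q$ such
that the vector $(C(x,y_j))_{j\le q}$ takes at least $\epsilon^32^{m-2}$ values
as $x$ varies.
\end{lemma}

We first draw the two consequences of this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:deep}(c)]
Make one copy of the circuit for each $y_j$, and fix the class of $x$. Every
bottom argument is then a fixed affine function of the at most $\rho$ inner
products of $x$ with a basis of $U$. Put $w_d=1$, and note that $qw_j\ge\rho$.
Lemmas~\ref{lem:rows} and~\ref{lem:patterns}, followed by the inequality of
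arithmetic and geometric means, give
\[
\epsilon^32^{m-2}\ \le\ T\prod_{j=1}^d\Big(\frac{eqw_j}{\rho}\Big)^{\rho}
\ \le\ T\Big(\frac{eq}{\rho}\Big)^{\rho d}\Big(\frac{s}{d-1}\Big)^{\rho(d-1)}.
\]
Solve for $s$, using $1\le eq/\rho\le185m/(\epsilon^2\rho)$ and $d/(d-1)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noW}(a)]
Consider the bottom gates belonging to one ordered set. For each such gate and
each $y_j$, the output changes at most once as $x$ runs along the enumeration.
So these outputs take at most $qw_1+1$ joint values. Over all $K$ sets there are
at most $(qw_1+1)^K$ joint values, and they determine $(C(x,y_j))_{j\le q}$. By
Lemma~\ref{lem:rows}, $(qw_1+1)^K\ge\epsilon^32^{m-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Call $x$ \emph{good} if $\langle f_x,\chi_x\rangle\ge\epsilon$. These inner
products are at most $1$ and have mean at least $2\epsilon$, so at least
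$\epsilon2^m$ points are good.

Choose $y_1,\dots,y_q$ independently and uniformly. By Hoeffding's inequality,
for a given pair $x,x'$ the estimate
\begin{equation}\label{eq:sample}
\Big|\frac1q\sum_{j=1}^qf_x(y_j)\chi_{x'}(y_j)-\langle f_x,\chi_{x'}\rangle\Big|
\le\frac\epsilon4
\end{equation}
fails with probability at most $2e^{-q\epsilon^2/32}\le2e^{-67m/32}<4^{-m}$. Fix
a choice for which \eqref{eq:sample} holds for all $4^m$ pairs.

Suppose that $x'$ is good and has the same vector of sampled values as $x$.
Applying \eqref{eq:sample} to $(x,x')$ and to $(x',x')$ gives
$\langle f_x,\chi_{x'}\rangle\ge\langle f_{x'},\chi_{x'}\rangle-\epsilon/2
\ge\epsilon/2$. For a given $x$, at most $4/\epsilon^2$ points $x'$ can satisfy
this. So the good points give at least $\epsilon2^m\cdot\epsilon^2/4$ different
vectors.
\end{proof}

For the last statement we find a large rectangle on which the circuit has small
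sign-rank.

\begin{proof}[Proof of Theorem~\ref{thm:noW}(b)]
Raising the top bias slightly, we may assume that the top argument is never
zero. Let $J$ be the power of two with $4s\le J<8s$. If $J>2^m$ the bound
already holds. Otherwise cut each of the $K$ enumerations into $J$ intervals of
equal length. Intersecting one interval from each enumeration partitions
$\cube^m$ into at most $J^K$ \emph{cells}.

Fix $y$. Each bottom gate switches from off to on at most once along its own
enumeration, so it takes both states on at most one of these intervals. Call
$(x,y)$ \emph{spoiled} if $x$ lies in such an interval for some gate. At most an
$s/J\le\frac14$ fraction of all pairs are spoiled. By Markov's inequality, at
least half of the points $x$ are spoiled with at most half of the points $y$.
Whether $(x,y)$ is spoiled depends on $x$ only through its cell. Hence there are
a cell $X$ and a set $Y$ with
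\[
|X|\ge2^{m-1}/J^K,\qquad|Y|\ge2^{m-1},
\]
such that $X\times Y$ contains no spoiled pair.

On $X\times Y$ the state of each bottom gate depends only on $y$. The top
argument there has the form $\langle\alpha(y),x\rangle+\beta(y)$, which is a
matrix of rank at most $m+1$. Its sign pattern is a submatrix of the matrix of
$\IP$, and so has spectral norm at most $2^{m/2}$. Theorem~\ref{thm:forster}
gives $(m+1)^2\ge|X||Y|/2^m\ge2^{m-2}/J^K$. Since $J<8s$, the bound follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Andreev} A. E. Andreev. On a method for obtaining more than quadratic
effective lower bounds for the complexity of $\pi$-schemes. \emph{Moscow Univ.
Math. Bull.} 42, 1987.
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight
VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{JMLR} 20, 2019.
\bibitem{BMM} P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension
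bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{CM} A. Chattopadhyay, N. Mande. Weights at the bottom matter when the
top is heavy. Preprint, 2017.
\bibitem{CTW} L. Chen, A. Tal, Y. Wang. Super-quadratic lower bounds for depth-2
linear threshold circuits. ECCC TR26-039, 2026.
\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error
probabilistic communication complexity. \emph{JCSS} 65, 2002.
\bibitem{FKL} J. Forster, M. Krause, S. Lokam, R. Mubarakzjanov, N. Schmitt,
H. U. Simon. Relations between communication complexity, linear arrangements,
and computational complexity. \emph{FSTTCS}, 2001.
\bibitem{HMRSS} L. Hambardzumyan, K. Myasnikov, A. Riazanov, M. Shirley,
A. Shraibman. Spiky rank and its applications to rigidity and circuits.
\emph{ICALP}, 2026. arXiv:2602.23503.
\bibitem{KW} D. Kane, R. Williams. Super-linear gate and super-quadratic wire
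lower bounds for depth-two and depth-three threshold circuits. \emph{STOC},
2016. arXiv:1511.07860.
\bibitem{KNR} I. Kremer, N. Nisan, D. Ron. On randomized one-round communication
complexity. \emph{Computational Complexity} 8, 1999.
\bibitem{KM} N. Krishnan, E. Mossel. Depth lower bounds for ReLU networks with
binary inputs. arXiv:2606.18540, 2026.
\bibitem{LRWW} J. Li, D. Reichman, R. Williams, T. Wu. New gate, weight and wire
complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.
\bibitem{MB} A. Mukherjee, A. Basu. Lower bounds over Boolean inputs for deep
neural networks with ReLU gates. arXiv:1711.03073, 2017.
\bibitem{Nisan} N. Nisan. The communication complexity of threshold gates. In
\emph{Combinatorics, Paul Erd\H{o}s is Eighty}, 1993.
\bibitem{Tomar} T. S. Tomar. Lower bounds for inner product and Kronecker
powers: composite moduli, threshold gates, and linear circuits of every depth.
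arXiv:2612.00720, 2026.
\bibitem{VRPS} G. Vardi, D. Reichman, T. Pitassi, O. Shamir. Size and depth
separation in approximating benign functions with neural networks. \emph{COLT},
2021. arXiv:2102.00314.
\bibitem{Williams} R. Williams. Limits on representing Boolean functions by
linear combinations of simple functions: thresholds, ReLUs, and low-degree
polynomials. \emph{CCC}, 2018. arXiv:1802.09121.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

A bottom gate with a large enough bias is always on, and so passes on an affine
function of the input. The zero vector can be added to any ordered set, so gates
that copy the bits of $y$ are always allowed.

\paragraph{Part (a).}
Split $x$ into at most $K$ blocks of length at most
$\ell=\lfloor\log2W\rfloor$. Read each block with one always-on gate, using the
weights $1,2,4,\dots$, which are at most $2^{\ell-1}\le W$. A single vector is
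an ordered set. Also copy $y$. The bottom outputs determine $(x,y)$, so some
linear combination $u$ of them takes different values on different inputs. Any
function of the finitely many values of $u$ has a piecewise linear interpolant,
which is an affine combination of gates $\ReLU(u-c)$. These gates form the
second layer.

\paragraph{Part (b).}
By an affine change of variables, regard the input bits as zeros and ones. Let
$h=\lceil m/(\rho(d-2))\rceil$. Pad $x$ with zeros and read it as $\rho$
integers, called registers, each with $d-2$ digits in base $2^h$. Split $y$ into
digits in the same way.

For integers $u,c$ and real $z\in[0,Q]$, with $Q=2^h$, we have
\begin{equation}\label{eq:switch}
\ReLU\big(Q(u-c)+z\big)-\ReLU\big(Q(u-c)\big)=z\cdot\mathbf 1[u\ge c].
\end{equation}
Indeed both arguments are nonnegative if $u\ge c$, and both are nonpositive if
$u\le c-1$. The condition that the leading digit of a register $u$ equals $v$
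says that $u$ lies in an interval. So four gates suffice to produce $z$ times
the indicator of this condition.

We maintain the following invariant for $0\le j\le d-2$, where layer $0$ is the
input. The bits of $y$, the registers with their $j$ leading digits removed, and
the integer inner product of the removed bits with the matching bits of $y$, are
all affine functions of the outputs of layer $j$.

To build the next layer, copy these nonnegative quantities with $m+\rho+1$
gates. For each register and each $0\le v<2^h$, use the four-gate construction
twice. Take $z=v$ the first time. The second time, let $z$ be the inner product
of the bits of $v$ with the matching digit of $y$. Summing over $v$ gives the
leading digit and its contribution to the inner product, which restores the
invariant. The layer has at most $8\rho2^h+m+\rho+1$ gates.

After $d-2$ layers, $S=\sum_ix_iy_i$ is available. Layer $d-1$ uses
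\eqref{eq:switch} with $z=1$ to produce
\[
(-1)^S=1+2\sum_{c=1}^m(-1)^c\,\mathbf 1[S\ge c]
\]
from $2m$ gates, and the LTF gate takes the sign. Every bottom $x$-weight is a
multiple of one of the $\rho$ vectors defining the registers, so the type is
$(0,1,\rho)$.

\paragraph{Part (c).}
The vector $a=(1,2,\dots,2^{m-1})$ gives different values to all points of
$\cube^m$. All vectors close enough to $a$ induce the same strict order, so some
ordered set contains a basis of $\R^m$. Let the new bottom layer consist of $m$
always-on gates with these $x$-weights, together with $m$ gates copying $y$.
Every affine function of $(x,y)$ is an affine function of their outputs, so the
given circuit can be placed on top.

\end{document}
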